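# The Null Distribution of the Randomized Dependence Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Canonical Correlation Analysis applies linear CCA to $m$ random Fourier features of each of two views. It was proposed for use with almost no ridge, on the grounds that the randomness regularizes. Applied to ranks, its largest correlation is the Randomized Dependence Coefficient (RDC).

We ask what this method reports on $n$ observations of two independent scalar variables, and find its limit law at every growth rate $m\ge\log n$. The Gaussian prediction $2\sqrt{m/n}$ holds only for $m\ll\sqrt{n/\log n}$. Beyond that point a single observation determines the coefficient. The limit is first a deformed Fréchet law, then a Fréchet law, and at $m\sim cn^{3/4}$ an explicit law with an atom of mass $1-e^{-c^4/4}$ at perfect correlation.

We also prove that RDC consistently estimates the maximal correlation for every bounded copula density when $m=o(n^{3/4})$, and that this condition is sharp. The same results hold for Gaussian kernel CCA on ranks with ridge $m^{-m}$.

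## 1. Introduction

Canonical Correlation Analysis, or CCA (Hotelling, 1936), finds the most correlated linear functions of two views. Allowing all square-integrable functions gives the maximal correlation $\rho^*=\sup_{f,g}\operatorname{corr}(f(X),g(Y))$, which vanishes exactly under independence (Rényi, 1959). On continuous data its sample version always equals one, so an estimator has to restrict $f$ and $g$.

Kernel CCA, or KCCA (Bach & Jordan, 2002), does this with a ridge $\gamma$. Randomized CCA (Lopez-Paz et al., 2014) restricts the functions to the span of $m$ random features. Its authors set $\gamma=10^{-8}$, credit the randomness with the regularization, and suggest taking as many features as one can afford. RDC (Lopez-Paz et al., 2013) is the same method applied to ranks, with no ridge at all.

How much protection does the randomness give? Counting dimensions forces a spurious perfect correlation only when $m$ is of order $n$, and Gaussian random matrix theory suggests the same threshold. Our main contribution is the actual answer for scalar views. Below, $\hat\rho$ is the RDC of two independent variables.

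| Number of features | Behavior of $\hat\rho$ |
|---|---|
| $\log n\le m\ll\sqrt{n/\log n}$ | $(2+o(1))\sqrt{m/n}$ |
| $m\asymp\sqrt{n/\log n}$ | $\sqrt{m/n}$ times a deformed Fréchet variable |
| $\sqrt{n/\log n}\ll m\ll n^{3/4}$ | Fréchet, of order $mn^{-3/4}\log^{1/4}(n^3/m^4)$ |
| $m\asymp n^{3/4}$ | a law on $(0,1]$ with an atom at $1$ |
| $m\gg n^{3/4}$ | tends to $1$ |

The exponent $3/4$ comes from a birthday problem. The features behave like polynomials of degree $m$, and these can isolate any of the roughly $m^2/4n$ most extreme ranks at either end. Once that number is of order $\sqrt n$, some observation can be isolated in both views. The finer laws follow from one formula, Theorem 2, which expresses the correlation through the largest product of an observation's two leverage scores.

The results are asymptotic and concern scalar views in exact arithmetic. They do not describe a fixed positive ridge, and we do not treat vector-valued views.

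### 1.1. Related Work

Lopez-Paz et al. (2013) note that RDC needs regularization once there are $n$ features, and propose Bartlett's approximation for testing. The guarantees of Lopez-Paz et al. (2014), Wang (2016) and Musco & Musco (2017) compare randomized CCA with KCCA at a positive ridge. Fukumizu et al. (2007) prove consistency of KCCA when $n^{-1/3}\ll\gamma\ll1$. Jacot et al. (2020) study implicit regularization by random features in regression.

For Gaussian views, the null spectrum of CCA is due to Wachter (1980) and the law of its top value to Johnstone (2008). Yang (2020) extends the latter to linear images of independent coordinates. Our $m$ coordinates are instead functions of a single scalar. Fréchet laws are known for heavy-tailed Wigner matrices (Auffinger et al., 2009), and the deformed law in our second regime was found for such matrices by Diaconu (2022). Here it arises from bounded features.

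Consistency arguments that first estimate the covariance of a polynomial basis stop near $m=\sqrt n$ (Cohen et al., 2013; Xu & Zhang, 2024). Theorem 3 goes past that barrier. We know of no earlier limit law for RDC with growing $m$, and of no earlier identification of either threshold.

Several of our tools are borrowed. Polynomial limits of smooth kernels are familiar from the flat limit (Barthelmé & Usevich, 2021), although our bandwidth is fixed. The leverage profile in Lemma 2 belongs to the theory of discrete orthogonal polynomials (Baik et al., 2007; Rakhmanov, 2007), and we derive it by the operator method of Borodin & Olshanski (2007). Lemma 4 combines Lindeberg replacement for exchangeable variables (Chatterjee, 2006), a trace interpolation argument as in Brailovskaya & van Handel (2024), and a standard switching argument.

## 2. Random Features of Ranks

Let $(X_t,Y_t)_{t\le n}$ be i.i.d. pairs of real variables with continuous marginals. Let $\sigma(i)$ be the $Y$-rank of the observation whose $X$-rank is $i$. Under independence, $\sigma$ is a uniform permutation.

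Fix $s>0$. For each view, draw $m$ features $\cos(w_jx+b_j)$ with independent $w_j\sim\mathcal N(0,2s)$ and $b_j\sim\mathcal U(0,2\pi)$, and evaluate them at the normalized ranks $i/n$. The coefficient $\hat\rho$ is the largest sample canonical correlation of the two feature matrices.

All limits are as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $n$ or $m$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1. Random Features and Polynomials

Let $\mathcal P_m\subset\mathbb R^n$ consist of the polynomials of degree at most $m$, evaluated on the grid $\{i/n\}$. Take a matrix whose columns are an orthonormal basis of the centered vectors in $\mathcal P_m$, and call its rows $u_1,\dots,u_n\in\mathbb R^m$. Then $\sum_iu_i=0$ and $\sum_iu_iu_i^T=I$. The largest canonical correlation of the polynomial features is
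$$\rho_m=\Big\|\sum\nolimits_iu_iu_{\sigma(i)}^T\Big\|.$$

**Lemma 1.** *Let $\log n\le m=o(n)$ and fix $\epsilon\in(0,1)$. Put $m_-=\lfloor(1-\epsilon)m\rfloor$ and $m_+=\lceil(1+\epsilon)m\rceil$. W.h.p. over the features, for every $\sigma$,*
$$\rho_{m_-}-1/n\le\hat\rho\le\rho_{m_+}+1/n.$$

*Proof.* Let $T_{kj}=w_j^k\cos(b_j+k\pi/2)$ for $1\le k,j\le m$. If $f=a_0+\sum_ja_j\cos(w_jx+b_j)$ and $a=(a_1,\dots,a_m)$, then $Ta=(f^{(k)}(0))_{k=1}^m$. We first show that w.h.p.
$$\|T^{-1}\|\le m^{o(m)}.\tag{1}$$

For a fixed unit vector $v$, factor $r(w)=\sum_kv_k(\mathrm iw)^k=\kappa\prod_l(w-z_l)$. Comparing coefficients gives $|\kappa|\prod_l(1+|z_l|)\ge1$. Also,
$$\sup_{z\in\mathbb C}\mathbb E\log_+\frac{1+|z|}{|w_j-z|}<\infty.$$
The product of $v$ with column $j$ of $T$ has the law of $|r(w_j)|\cos b_j$. Choose $v$ normal to the other columns. The distance $h_j$ from column $j$ to their span then satisfies $\mathbb E\log_+(1/h_j)\le Cm$.

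Call $j$ bad if $h_j<e^{-m\sqrt{\log m}}$. By Markov's inequality and union bounds, the following hold w.h.p.:

- there are $o(m)$ bad indices;
- all $|w_j|\le\log m$, so that $\|T\|\le m^{o(m)}$;
- the points $0,\pm w_1,\dots,\pm w_m$ are $m^{-3}$-separated.

For good $j$ we have $|a_j|\le|Ta|/h_j\le m^{o(m)}|Ta|$. Hence the restriction $a'$ of $a$ to the bad indices satisfies $|Ta'|\le m^{o(m)}|Ta|$. For bad $j$, take the Lagrange polynomial of the node $\mathrm iw_j$ among the nodes $0$ and $\pm\mathrm iw_l$, $l$ bad. It has no constant term, degree $o(m)$ and coefficients at most $m^{o(m)}$. Pairing its coefficients with $Ta'$ gives $a_je^{\mathrm ib_j}/2$. This proves (1).

Next, a polynomial of degree at most $2m$ that is bounded by one on the grid has coefficients at most $C^m$. This follows from Lagrange interpolation at $2m+1$ equally spaced grid points with spacing at least $1/(5m)$.

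Suppose $f$ as above is bounded by one on the grid. On $[0,1]$, its Taylor polynomial of degree $m_+$ at $0$ has error $\mathrm{err}\le|a|\,m^{-(1+\epsilon-o(1))m}$. The coefficient bound and (1) give $|a|\le m^{(1+o(1))m}(1+\mathrm{err})$. Therefore $\mathrm{err}\le m^{-\epsilon m/2}$.

Conversely, let $p$ have degree at most $m_-$ and be bounded by one on the grid. Choose $f$ whose Taylor polynomial of degree $m$ is $p$. By (1), $|a|\le m^{(1-\epsilon+o(1))m}$, so again $|f-p|\le m^{-\epsilon m/2}$ on $[0,1]$.

Since $m\ge\log n$, both errors are smaller than any power of $1/n$. Apply the two approximations to the optimal centered unit vectors in each view. ∎

### 2.2. Leverage Scores

Define the leverage score $\ell_i=|u_i|^2$, so that $\sum_i\ell_i=m$. Let $d_i=\min(i,n+1-i)$ be the depth of rank $i$, and put
$$\psi(x)=\tfrac2\pi\arcsin\min\{1,x^{-1/2}\}.$$

We use the following fact (Reed & Simon, 1980, Theorems VIII.24–25). If self-adjoint operators converge on a common core, then their spectral projections on a bounded interval converge strongly, provided its endpoints are not eigenvalues of the limit.

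**Lemma 2.** *Let $m\to\infty$ and $m=o(n)$.*

*(a) For all $i$, $\ell_i\le\min\{1,Cm/\sqrt{nd_i}\}$.*

*(b) If $d_i\to\infty$ and $m^2d_i/n\to\infty$, then $\ell_i\sim\psi\big(4d_i(n-d_i)/m^2\big)$.*

*Proof.* By symmetry take $i=d_i$. Put $a_l=l(n-l)$, and let $\mathcal D$ be the symmetric matrix of the form $\sum_la_l(f_{l+1}-f_l)^2$. It maps $l^k$ to $k(k+1)l^k$ plus lower powers. So the projection $P$ onto $\mathcal P_m$ is the spectral projection of $\mathcal D'=\mathcal D/(m(m+1))$ on $[-1,1]$. We have $P_{ii}=\ell_i+1/n$, and every unit $f\in\mathcal P_m$ satisfies
$$\sum\nolimits_la_l(f_{l+1}-f_l)^2\le m(m+1).\tag{2}$$

(a) We may assume $\sqrt{ni}>m$. Let $k=\lceil\sqrt{ni}/m\rceil$. On $[i,i+k)$ we have $a_l\ge ni/4$, and $f_l^2\le1/k$ for some $l$. By (2), $f_i^2\le2/k+Ckm^2/(ni)$. Maximize over $f$.

(b) Put $h=m/\sqrt{a_i}$, and pass to a subsequence with $h\to h_0\in[0,\infty]$.

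If $h_0=\infty$, then $1-P_{ii}\le\mathcal D'_{ii}\le2/h^2\to0$.

If $0<h_0<\infty$, shift $i$ to the origin. On finitely supported sequences, $\mathcal D'$ converges to the operator on $\ell^2(\mathbb Z)$ with symbol $4h_0^{-2}\sin^2(\omega/2)$. Hence $P_{ii}$ tends to the fraction of frequencies at which the symbol is at most one, which is $\psi(4/h_0^2)$.

If $h_0=0$, we need $P_{ii}\sim h/\pi$; note that $1/n=o(h)$. Let $J:\mathbb R^n\to L^2(\mathbb R)$ send the basis vector $e_l$ to $h^{-1/2}\mathbf 1_{[h(l-i),h(l-i+1))}$. By hypothesis $hi\to\infty$. So for $|l-i|=O(1/h)$ we have $a_l/a_i\to1$ and $(a_l-a_{l-1})/a_i=o(h)$. It follows that $J\mathcal D'J^*\varphi\to-\varphi''$ for $\varphi\in C_c^\infty$, and that $JJ^*\to I$ strongly. Thus $JPJ^*$ converges strongly to the projection onto frequencies in $[-1,1]$.

Take $\varphi=\epsilon^{-1}\mathbf 1_{[0,\epsilon]}$. Then $|PJ^*\varphi|^2\to1/\pi+O(\epsilon)$. The vector $h^{1/2}J^*\varphi$ is a convex combination of the $e_l$ with $0\le l-i\le\epsilon/h$. For these, (2) gives $|P(e_l-e_i)|\le C\sqrt{\epsilon h}$. Hence $h^{-1/2}|Pe_i|=|PJ^*\varphi|+O(\sqrt\epsilon)$. Let $\epsilon\to0$. ∎

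## 3. Independent Views

Throughout this section $X$ and $Y$ are independent. Let $\zeta$ have the Fréchet law $\mathbb P(\zeta\le x)=\exp(-x^{-4})$, and define
$$B(x)=\begin{cases}2,&x\le1,\\x+1/x,&x>1,\end{cases}\qquad\Lambda=\max\Big\{1,\log\frac{n^3}{m^4}\Big\},\qquad r_n=\frac m\pi\Big(\frac{4\Lambda}{n^3}\Big)^{1/4}.$$
For $0<t<1$, let $\Omega(t)$ be the area of $\{(x,y)\in(0,\infty)^2:\psi(x)\psi(y)>t^2\}$. This function is continuous, with $\Omega(0+)=\infty$ and $\Omega(1-)=1$.

**Theorem 1 (Null law).** *Let $m\ge\log n$ and $c\in(0,\infty)$.*

1. *If $m\ll\sqrt{n/\log n}$, then $\sqrt{n/m}\,\hat\rho\to2$ in probability.*
2. *If $m\sim c\sqrt{n/\log n}$, then $\sqrt{n/m}\,\hat\rho\Rightarrow B(\sqrt{2c}\,\zeta/\pi)$.*
3. *If $\sqrt{n/\log n}\ll m\ll n^{3/4}$, then $\hat\rho/r_n\Rightarrow\zeta$.*
4. *If $m\sim cn^{3/4}$, then $\mathbb P(\hat\rho\le t)\to\exp(-c^4\Omega(t)/4)$ for $0<t<1$.*
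5. *If $m\gg n^{3/4}$, then $\hat\rho\to1$ in probability.*

None of these laws depends on the bandwidth $s$. A test that uses the Gaussian critical value $(2+o(1))\sqrt{m/n}$ has limiting size at least $1-e^{-4c^2/\pi^4}$ in regime 2, and limiting size one in regimes 3 and 4.

All five statements come from one formula, in terms of
$$\theta=\max_i\sqrt{\ell_i\ell_{\sigma(i)}}.$$

**Theorem 2 (Leverage formula).** *If $m\to\infty$ and $m=O(n^{3/4})$, then*
$$\rho_m=(1+o_P(1))\sqrt{m/n}\;B\big(\theta\sqrt{n/m}\big).$$

We first find the law of $\theta$. We then set aside a few extreme observations, replace the others by a Gaussian matrix, and compute the norm of the result.

### 3.1. The Largest Leverage Product

**Lemma 3.** *Let $m\ge n^{1/2-o(1)}$.*

*(a) If $m=o(n^{3/4})$, then $\theta/r_n\Rightarrow\zeta$.*

*(b) If $m\sim cn^{3/4}$, then $\mathbb P(\theta\le t)\to\exp(-c^4\Omega(t)/4)$ for $0<t<1$.*

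*(c) In both cases, for any $D=n^{o(1)}$, w.h.p. every maximizing $i$ has $d_i,d_{\sigma(i)}>D$.*

*Proof.* Suppose $\mathcal E\subset[n]^2$ satisfies $|\mathcal E|/n\to\mu$ and has $o(n)$ cells in each row and column. The $k$-th factorial moment of $\#\{i:(i,\sigma(i))\in\mathcal E\}$ then tends to $\mu^k$. So $\sigma$ avoids $\mathcal E$ with probability tending to $e^{-\mu}$.

(a) Fix $x>0$. Take $\mathcal E=\{(i,j):\ell_i\ell_j>x^2r_n^2\}$ and put $\nu=n/(4\Lambda x^4)=o(n)$. By Lemma 2(a), cells of $\mathcal E$ satisfy $d_j\le C\nu/\max(d_i,m^2/n)$. So the rows of depth at most $D$ contain at most
$$C\nu\sum\nolimits_{d\le D}1/\max(d,m^2/n)\tag{3}$$
cells, and the same holds for columns. For $D_0=\Lambda\max(m^2/n,n/m^2)$ the sum in (3) is $o(\Lambda)$, so these rows and columns contribute $o(n)$ cells.

At depths in $(D_0,C\nu]$, Lemma 2(b) gives $\ell_i\sim m/(\pi\sqrt{nd_i})$ uniformly. There the condition defining $\mathcal E$ reads $d_id_j<(1+o(1))\nu$. Each depth belongs to two ranks, so
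$$|\mathcal E|\sim4\nu\log(\nu/D_0^2)\sim4\nu\Lambda=n/x^4.$$

(b) Take $\mathcal E=\{\ell_i\ell_j>t^2\}$. Its cells have depths $O(m^2/n)=O(\sqrt n)$. If $d_i\sim xm^2/(4n)$ with $x>0$, then $\ell_i\to\psi(x)$. By dominated convergence, $|\mathcal E|\sim4(m^2/4n)^2\Omega(t)\sim nc^4\Omega(t)/4$.

(c) For small $x$ or $t$, the maximizing cells lie in $\mathcal E$ with probability close to one. It suffices to see that $o(n)$ cells of $\mathcal E$ have a depth at most $D$. In (b) there are $O(D\sqrt n)$. In (a), the sum in (3) is $o(\log n)=o(\Lambda)$ if $m\le n^{0.6}$, and $o(1)$ otherwise. ∎

### 3.2. Gaussian Replacement

Assume from now on the hypotheses of Theorem 2. Put
$$Z_{ij}=\sqrt{n/m}\,u_iu_j^T,\qquad M=\sum\nolimits_iZ_{i\sigma(i)},\qquad\lambda_j=n\ell_j/m,$$
$$\alpha=\theta\sqrt{n/m},\qquad\tau=\max(1,\alpha),\qquad S=\max\{1,(\Lambda m^2/n)^{1/4}\}.$$
We have $\sum_j\lambda_j=n$. By Lemma 2(a),
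$$\lambda_j^2\le Cn/d_j,\qquad\|Z_{ij}\|^2\le Cm/\sqrt{d_id_j}.\tag{4}$$

Let $L=\log^{40}n$ and $K=\exp(\log^{1/3}n)$. Every positive power of $K$ eventually exceeds every power of $\log n$. By passing to subsequences, we may assume that $m/n^{3/4}$ converges, that $S$ converges in $[1,\infty]$, and that one of two cases holds for all $n$. In each case we define a set $F$ of cells, and let $H=\{i:(i,\sigma(i))\in F\}$.

- **Case A:** $m\le\sqrt nK^{-1/4}$. Let $F=\{d_id_j\le nK^{-1/4}\}$. Then $|F|=o(n)$, so $H$ is empty w.h.p.
- **Case B:** $m>\sqrt nK^{-1/4}$. Let $F=\{d_id_j\le nL\}\cup\{\min(d_i,d_j)\le K\}$. Then $|F|\le CnK$, so $|H|\le K^2=o(m)$ w.h.p.

Call the rows outside $H$ and the columns outside $\sigma(H)$ *free*. In Case B they all have depth greater than $K$. The following hold in both cases.

- **(F1)** $|F|=o(nm)$, and $\|Z_{ij}\|\le CS\log^{-10}n$ outside $F$.
- **(F2)** Each free row meets $F$ in at most $2nK^{-1/4}$ free columns, and vice versa.
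- **(F3)** If $m\le\sqrt n\log^3n$, free rows and columns have leverage at most $CK^{-1/4}$.

In Case A, $S=1$ and $\alpha\to0$ in probability. In Case B, Lemma 3 shows that $\alpha$ has exact order $(\Lambda m^2/n)^{1/4}$ in probability. By (4), the maximum defining $\alpha$ is then attained in $H$ w.h.p. In both cases $\tau/S$ and $S/\tau$ are tight, so our goal is $\|M\|=B(\alpha)+o_P(S)$.

Let $G$ be an independent $m\times m$ matrix of i.i.d. $\mathcal N(0,1/m)$ entries. Define
$$A=\sum_{i\in H}Z_{i\sigma(i)},\qquad U=\sum_{i\in H}u_iu_i^T,\qquad V=\sum_{i\in H}u_{\sigma(i)}u_{\sigma(i)}^T,$$
$$M'=A+(I-U)^{1/2}G(I-V)^{1/2}.$$

We use the matrix Bernstein inequality (Mackey et al., 2014). If $Q_t$ are independent centered $k\times k$ matrices with $\|Q_t\|\le R$, and $v$ bounds both $\|\sum\mathbb EQ_tQ_t^T\|$ and $\|\sum\mathbb EQ_t^TQ_t\|$, then
$$\mathbb E\Big\|\sum\nolimits_tQ_t\Big\|\le C\big(\sqrt{v\log2k}+R\log2k\big).\tag{5}$$
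A bound of this kind for sampling with replacement also holds without replacement, by Hoeffding's convex comparison (Gross & Nesme, 2010).

**Lemma 4.** *Let $\phi$ be bounded with three bounded derivatives. Conditionally on $H$ and $\sigma|_H$,*
$$\mathbb E\phi(\|M\|/S)-\mathbb E\phi(\|M'\|/S)\to0.$$
*The convergence is uniform over translates of $\phi$ and over conditionings with $|H|\le m$.*

*Proof.* **Smoothing the norm.** Let $\beta=\log^2n$ and $\widetilde W=\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$. The function
$$\Gamma(W)=\phi\big(\beta^{-1}\log\operatorname{tr}e^{\beta\widetilde W/S}\big)$$
is within $C/\log n$ of $\phi(\|W\|/S)$. At a point $W$, let $\varrho$ be $e^{\beta\widetilde W/S}$ divided by its trace, with diagonal blocks $\varrho_1,\varrho_2$. Set
$$q(Z)=S^{-2}\big(\operatorname{tr}\varrho_1ZZ^T+\operatorname{tr}\varrho_2Z^TZ\big).$$
We claim that
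$$|D\Gamma[Z]|\le C\|Z\|,\qquad|D^2\Gamma[Z,Z]|\le C\beta q(Z).\tag{6}$$
We also claim that the remainder after the second-order Taylor term is always at most $C\beta^2\|Z\|^3$, and is at most $C\beta^2\|Z\|q(Z)/S$ when $\beta\|Z\|\le S$.

To see this, put $Q=\beta\widetilde Z/S$, $\kappa=\operatorname{tr}\varrho Q^2=\beta^2q(Z)$ and $E(t)=\operatorname{tr}e^{\log\varrho+tQ}$. Then $|E'(0)|\le\sqrt\kappa\le\|Q\|$. For $k\ge2$, Duhamel's formula writes $E^{(k)}(0)$ as an average of $\operatorname{tr}(\varrho^{z_1}Q\cdots\varrho^{z_k}Q)$ over $z$ in the unit simplex. By the three-lines theorem, the supremum of its modulus over $\operatorname{Im}z$ is log-convex in $\operatorname{Re}z$. At a vertex of the simplex, that supremum is at most $\|\varrho^{1/2}Q\|_F^2\|Q\|^{k-2}$. Hence $|E^{(k)}(0)|\le\kappa\|Q\|^{k-2}$.

If $\|Q\|\le1$, then on $[0,1]$ we have $E\ge1/e$, and the first three derivatives of $E$ are bounded by $C\sqrt\kappa$, $C\kappa$ and $C\|Q\|\kappa$. The claims follow from the chain rule and the homogeneity of derivatives in $Z$.

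**The law of the next cell.** Under the conditioning, $\sigma$ matches the $N_0=n-|H|$ free rows to the free columns, uniformly among matchings that avoid $F$. Reveal its cells in uniformly random order, and call the corresponding matrices $Z_1,\dots,Z_{N_0}$. Let $G_1,\dots,G_{N_0}$ be independent copies of $(M'-A)/\sqrt{N_0}$. Fix $\delta\in(0,1/3)$, on which constants may now depend.

Consider a step $t\le(1-\delta)N_0$. Let $\mathcal I$ and $\mathcal J$ be the unrevealed rows and columns, each of size $N\ge\delta N_0$. Marginally, each is a uniform subset of the free rows or columns. Given the past, the next cell has law $p_{ij}/N$, where $p_{ij}=\mathbb P(\sigma(i)=j\mid\text{past})$ is doubly stochastic.

Let $k_i$ and $k_j'$ count the cells of $F\cap(\mathcal I\times\mathcal J)$ in row $i$ and in column $j$. Take an admissible matching with $\sigma(i)=j$, and exchange the values at $i$ and $i'$, allowing $i'=i$. At least $N-k_i-k_j'$ choices of $i'$ give an admissible matching. The result determines both $i'$ and the original matching. Thus $p_{ij}\le1/(N-k_i-k_j')$.

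It follows that $\Delta_{ij}=p_{ij}-1/N\le2(k_i+k_j')/N^2$. The rows and columns of $\Delta$ sum to zero, so (F2) gives
$$|\Delta_{ij}|\le\frac1N,\qquad\sum_j|\Delta_{ij}|,\ \sum_i|\Delta_{ij}|\le CK^{-1/4},\qquad\|\Delta\|_F^2\le\frac{8|F|}{N^2}.\tag{7}$$

**Replacement.** We show that, uniformly in the matrix $A'$ and in $t_0\le(1-\delta)N_0$,
$$\mathbb E\Gamma\Big(A'+\sum_{t\le t_0}Z_t\Big)-\mathbb E\Gamma\Big(A'+\sum_{t\le t_0}G_t\Big)\to0.\tag{8}$$
Telescope the difference. At step $t$, expand around $A'+\sum_{l<t}Z_l+\sum_{t<l\le t_0}G_l$, conditionally on the past and on the later Gaussians.

*First order.* We have
$$\|\mathbb E[Z_t\mid\text{past}]\|\le\frac{\sqrt{n/m}}N\Big(\|\Delta\|+\frac1N\Big|\sum_{\mathcal I}u_i\Big|\,\Big|\sum_{\mathcal J}u_j\Big|\Big).$$
Also $\mathbb E|\sum_{\mathcal I}u_i|^2\le|\sum_Hu_i|^2+\sum_i\ell_i\le|H|+m$, and likewise for $\mathcal J$. The total over all steps is at most $C\sqrt{|F|/(nm)}+C\sqrt{m/n}\to0$.

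*Remainders.* Note that $S^2q(Z_{ij})=\lambda_ju_i^T\varrho_1u_i+\lambda_iu_j^T\varrho_2u_j$. Since $p_{ij}\le2/N$, the conditional mean of $q(Z_t)$ is at most $C/n$. By (F1), these remainders total at most $C\beta^2\log^{-10}n\to0$. The Gaussian remainders total at most $C\beta^2n^{-1/2}$.

*Second order.* By (4), (7) and Cauchy–Schwarz, $\sum_j|\Delta_{ij}|\lambda_j\le CK^{-1/8}\sqrt{\log n}$, and likewise for columns. Replacing $p_{ij}$ by $1/N$ in the second-order terms therefore costs $C\beta K^{-1/8}\sqrt{\log n}\to0$ in total.

It remains to compare the second-moment matrices
$$\frac n{mN^2}U_{\mathcal I}\otimes U_{\mathcal J}\qquad\text{and}\qquad\frac1{mN_0}(I-U)\otimes(I-V),$$
where $U_{\mathcal I}=\sum_{\mathcal I}u_iu_i^T$. They differ in operator norm by at most $C(\xi+m/n)/(nm)$, where
$$\xi=\big\|\tfrac{N_0}NU_{\mathcal I}-(I-U)\big\|+\big\|\tfrac{N_0}NU_{\mathcal J}-(I-V)\big\|\le C.$$
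The quadratic form $q$ has trace $m/S^2$. By (6), the Hessian of $\Gamma$ has nuclear norm at most $C\beta m/S^2$. So step $t$ costs at most $C\beta(\mathbb E\xi+m/n)/(nS^2)$.

If $m>\sqrt n\log^3n$, then $S^2\ge\log^3n$. Otherwise (F3) and (5) give $\mathbb E\xi\le CK^{-1/8}\sqrt{\log n}$. In both cases the total tends to zero, which proves (8).

**The last terms.** Take $t_0=\lfloor(1-\delta)N_0\rfloor$. The last $N_0-t_0$ Gaussians have a sum of norm at most $3\sqrt\delta$ w.h.p. The sum of the last $N_0-t_0$ matrices $Z_t$ has the same law as the sum of the first $N_0-t_0$. By (8) with $A'=0$ and a smooth cutoff in place of $\phi$, its norm is at most $4\sqrt\delta S$ w.h.p. Now use (8) with $A'=A$, and let $\delta\to0$. ∎

### 3.3. The Extreme Observations

Write $\hat u_i=u_i/|u_i|$.

**Lemma 5.** *In Case B, uniformly in $x,y\in\mathbb R^m$,*
$$2x^TAy\le\tau^{-1}(x^TUx+y^TVy)+(\tau+o_P(S))(|x|^2+|y|^2).\tag{9}$$
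*If $i_*$ maximizes $\ell_i\ell_{\sigma(i)}$ over $H$, then*
$$\sum_{i\in H\setminus\{i_*\}}\big[(\hat u_i^T\hat u_{i_*})^2+(\hat u_{\sigma(i)}^T\hat u_{\sigma(i_*)})^2\big]=o_P(1).\tag{10}$$

*Proof.* Let $H_x=\{i:d_i\le K\}$ and $H_y=\{i:d_{\sigma(i)}\le K\}$. Each estimate below has a counterpart with the views exchanged.

**Near orthogonality.** Let $d_i>K$. Then $\mathbb P(i\in H)\le f_i+f'$, where $f_i=2L/d_i$ and $f'=2K/n$. For two distinct such indices, the joint probability is at most twice the product of these bounds. Lemma 2(b) applies because $m^2K/n\to\infty$, and gives $1/\ell_i\le CK^{1/4}\sqrt{d_i}$.

For a unit vector $z$ we have $\sum_i\ell_i(z^T\hat u_i)^2=1$. So, for $D\ge K$,
$$\sum_{d_i>D}f_i(z^T\hat u_i)^2\le\frac{CLK^{1/4}}{\sqrt D},\qquad\sum_{d_i>K}f'(z^T\hat u_i)^2\le\frac{CK^{5/4}}{\sqrt n}.\tag{11}$$
Since $\sum_if_i\le CL\log n$ and $nf'=2K$, we obtain
$$\mathbb E\sum_{i\ne i'\in H\setminus H_x}(\hat u_i^T\hat u_{i'})^2\le\frac{CL^2\log n}{K^{1/4}}+\frac{CK^{9/4}}{\sqrt n}\to0.\tag{12}$$
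Now apply (11) with $D=K^4$ to each $z=\hat u_{i'}$, $i'\in H_x$. There are at most $2K$ of these. Hence the sum of $(\hat u_i^T\hat u_{i'})^2$ over $i'\in H_x$ and $i\in H$ with $d_i>K^4$ has mean $o(1)$. Together with (12) and Lemma 3(c), this proves (10).

**The outermost ranks.** W.h.p. every $i\in H_x$ has $d_{\sigma(i)}>n/K^2$. In particular, $H_x$ and $H_y$ are disjoint. Put $\lambda_j'=\lambda_j\mathbf 1\{d_j>n/K^2\}$. The variables $\lambda'_{\sigma(i)}$ have a common mean $\mu\le1$, nonpositive covariances, and variance at most $C\log K$ by (4). Therefore
$$\mathbb E\Big\|\sum_{i\in H_x}(\lambda'_{\sigma(i)}-\mu)u_iu_i^T\Big\|_F^2\le C\log K\sum_{i\in H_x}\ell_i^2\le C\min\Big\{K\log K,\frac{m^2\log^2K}n\Big\}.$$
This is $o(S^4)$. For $m>n^{0.6}$ use the first bound. Otherwise use the second, together with $\log^2K=o(\log n)=o(\Lambda)$. Hence
$$\sum_{i\in H_x}\lambda_{\sigma(i)}u_iu_i^T\preceq U+o_P(S^2)I.\tag{13}$$

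**Summation.** For $i\in H_x$ we use
$$2x^TZ_{i\sigma(i)}y\le\tau^{-1}\lambda_{\sigma(i)}(x^Tu_i)^2+\tau(y^T\hat u_{\sigma(i)})^2,$$
and for $i\in H_y$ the symmetric bound. For the other $i\in H$ we use the bound $\tau(x^T\hat u_i)^2+\tau(y^T\hat u_{\sigma(i)})^2$. By (12), $\sum_{i\in H\setminus H_x}(x^T\hat u_i)^2\le(1+o_P(1))|x|^2$. Summing and applying (13) gives (9). ∎

### 3.4. The Limit Laws

We need two facts about a matrix $G$ with i.i.d. $\mathcal N(0,1/m)$ entries.

- For any two sets of unit vectors, $\mathbb E\sup_{x,y}x^TGy\le m^{-1/2}(\mathbb E\sup_xg^Tx+\mathbb E\sup_yg^Ty)$, where $g$ is standard Gaussian. This is the Sudakov–Fernique comparison (see Davidson & Szarek, 2001).
- If both dimensions of $G$ are $(1+o(1))m$ and $x,y$ are deterministic unit vectors, then $\|axy^T+G\|\to B(a)$ in probability for each $a\ge0$ (Benaych-Georges & Nadakuditi, 2012). By Lipschitz continuity, this is uniform for bounded $a$.

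*Proof of Theorem 2.* W.h.p. $B(\alpha)=B(\tau)$ is determined by $\sigma|_H$. By Lemma 4, applied to a bump function centered at $B(\alpha)/S$, it suffices to prove $\|M'\|=B(\alpha)+o_P(S)$. In Case A, w.h.p. $M'=G$ and $B(\alpha)=2$, so we are done. Consider Case B.

Let $\mathcal X$ and $\mathcal Y$ be the ranges of $U$ and $V$. Write $x=x_1+x_2$ with $x_1\in\mathcal X$ and $x_2\perp\mathcal X$, and split $y$ along $\mathcal Y$ in the same way. Consider the supremum of $x^TGy$ over unit vectors with $|x_2|\le a$ and $|y_2|\le b$. Its mean is at most $a+b+2\sqrt{|H|/m}$, and its variance is at most $1/m$. Taking $(a,b)$ in a fine finite grid gives, uniformly in $x$ and $y$,
$$x^TGy\le|x_2||y|+|x||y_2|+o_P(1)|x||y|.$$

For unit $x,y$, apply this to $(I-U)^{1/2}x$ and $(I-V)^{1/2}y$, whose components orthogonal to $\mathcal X$ and $\mathcal Y$ are still $x_2$ and $y_2$. Using $2ab\le\tau a^2+b^2/\tau$, we get
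$$2x^T(M'-A)y\le\tau(|x_2|^2+|y_2|^2)+\tau^{-1}(2-x^TUx-y^TVy)+o_P(1).$$
Add (9), applied to $x_1$ and $y_1$. The terms in $U$ and $V$ cancel, leaving $\|M'\|\le\tau+1/\tau+o_P(S)$.

For the lower bound, put $x_0=\hat u_{i_*}$ and $y_0=\hat u_{\sigma(i_*)}$. By (10), $x_0^TAy_0=(1+o_P(1))\alpha$. If $S\to\infty$, this suffices, because $\|M'-A\|\le\|G\|=O_P(1)$.

If $S$ is bounded, then $m=O(\sqrt n)$. By Lemmas 2(a) and 3(c), $\ell_{i_*}$ and $\ell_{\sigma(i_*)}$ are $o_P(1)$. With (10), this shows that $x_0^TUx_0$ and $y_0^TVy_0$ are $o_P(1)$. Compress $M'$ to $\mathbb Rx_0\oplus\mathcal X^\perp$ on the left and $\mathbb Ry_0\oplus\mathcal Y^\perp$ on the right. Up to $o_P(1)$ in norm, the result is $\alpha x_0y_0^T$ plus the compression of $G$. Its norm is $B(\alpha)+o_P(1)$. ∎

*Proof of Theorem 1.* Consider $\rho_m$ first. In regime 1, $\alpha\to0$ in probability in both Case A and Case B. In regime 2, $\Lambda\sim\log n$ and $r_n\sqrt{n/m}\to\sqrt{2c}/\pi$. In regimes 3 and 4, $\alpha\to\infty$ in probability, so Theorem 2 reads $\rho_m=(1+o_P(1))\theta$. Theorem 2 and Lemma 3 thus give statements 1–4 for $\rho_m$.

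Replacing $m$ by $m_\pm$ changes $c$ and the normalizations by factors $1+O(\epsilon)$. Apply Lemma 1 and let $\epsilon\to0$ to obtain the same statements for $\hat\rho$.

Finally, adding features cannot decrease $\hat\rho$. So statement 5 follows from statement 4 as $c\to\infty$. ∎

## 4. Dependent Views

Theorem 1 shows that consistency requires $m=o(n^{3/4})$, already under independence. That condition is also sufficient.

**Theorem 3 (Consistency).** *Suppose $(X,Y)$ has a bounded copula density. If $\log n\le m=o(n^{3/4})$, then $\hat\rho\to\rho^*$ in probability.*

*Proof.* By Lemma 1, it is enough to treat $\rho_m$ with $m\to\infty$ and $m=o(n^{3/4})$. We may take $X$ and $Y$ uniform on $[0,1]$, with joint density at most $\bar c$. The sample correlation of two fixed polynomials of the normalized ranks converges to its population value. Polynomials are dense in $L^2$, so $\rho_m\ge\rho^*-o_P(1)$.

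For the upper bound, let $R_t$ and $R_t'$ be the ranks of observation $t$. We bound $\sum_tf_{R_t}g_{R_t'}$ uniformly over centered unit vectors $f,g\in\mathcal P_m$. Put $d(x)=\min(x,1-x)$ and $\eta=n^{-1/2}\log^4n$, and fix $\delta\in(0,1/4)$. W.h.p. the counts in the end intervals of lengths $\eta$ and $\delta$ are within a factor two of their means. The following regions cover the sample.

**Strips.** Consider the observations with $d(X_t)>\eta$ and $d(Y_t)\le\delta$. When $d(X_t)>\eta$, Lemma 2(a) gives $\ell_{R_t}\le Cm/(n\sqrt\eta)\le C\log^{-2}n$. Given all the $X_t$, the events $d(Y_t)\le\delta$ are independent with probabilities at most $2\bar c\delta$. By (5), the sum of $u_{R_t}u_{R_t}^T$ over this strip has norm at most $2\bar c\delta+o_P(1)$. By Cauchy–Schwarz, the sum of $|f_{R_t}g_{R_t'}|$ over the strip is at most $C\sqrt\delta+o_P(1)$. The same holds with the views exchanged.

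**Corners.** Let $\mathcal C=\{t:d(X_t),d(Y_t)\le\eta\}$. Given the $X_t$,
$$\mathbb E\sum_{t\ne t'\in\mathcal C}(u_{R_t}^Tu_{R_{t'}})^2\le(2\bar c\eta)^2\cdot4n\eta\to0.$$
So the Gram matrices $\Sigma$ and $\Sigma'$ of $(u_{R_t})_{t\in\mathcal C}$ and $(u_{R_t'})_{t\in\mathcal C}$ are within $o_P(1)$ of their diagonals. Both have norm at most one. The corners therefore contribute at most
$$\|\Sigma^{1/2}\Sigma'^{1/2}\|=\max_{t\in\mathcal C}\sqrt{\ell_{R_t}\ell_{R_t'}}+o_P(1).$$
A term of this maximum exceeds $\epsilon$ only if both ranks have depth at most $C_\epsilon m^2/n$. Choose $\eta'=o(n^{-1/2})$ with $n\eta'\gg1+m^2/n$. W.h.p. any such observation has $d(X_t),d(Y_t)\le\eta'$. The expected number of those is at most $4\bar cn\eta'^2\to0$. So the corners contribute $o_P(1)$.

**Interior.** Divide $(\delta,1-\delta)$ into $\lceil n^{3/4}\rceil$ bins of equal length $\mu$. W.h.p. every bin holds $(1+o(1))n\mu$ observations in each view. Let $\bar f$ be the step function equal to the average of $f_{R_t}$ on each bin and to zero elsewhere. Define $\bar g$ likewise. The ranks in a bin are consecutive, so (2) gives
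$$\sum_{d(X_t)>\delta}(f_{R_t}-\bar f(X_t))^2\le C(n\mu)^2\frac{m^2}{\delta n^2}\to0.$$
Hence the observations with $d(X_t),d(Y_t)>\delta$ contribute $\sum_t\bar f(X_t)\bar g(Y_t)+o(1)$.

The vectors of bin values of $\bar f$ and $\bar g$ have squared norm at most $(1+o(1))/(n\mu)$. By (5), the table of joint bin counts is within $O_P(\sqrt{n\mu\log n})=o_P(n\mu)$ of its mean in operator norm. The interior contribution is therefore $n\mathbb E[\bar f(X)\bar g(Y)]+o_P(1)$, where $(X,Y)$ is a fresh observation.

We have $n\mathbb E\bar f(X)^2\le1+o(1)$. Since $f$ is centered,
$$\sqrt n\,|\mathbb E\bar f(X)|=n^{-1/2}\Big|\sum_{d(X_t)\le\delta}f_{R_t}\Big|+o(1)\le2\sqrt\delta+o(1).$$
The same bounds hold for $\bar g$. So the interior contributes at most $\rho^*+4\delta+o_P(1)$. Add the three regions and let $\delta\to0$. ∎

We close with two extensions. Each needs only a version of Lemma 1.

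**Extension to Sine–Cosine Features.** The original RDC uses the pairs $\cos w_jx$ and $\sin w_jx$ for $j\le m/2$. The matrix $T$ then splits into an even block and an odd block, each with independent columns, so the bound on $h_j$ is unchanged. Call a frequency bad if either of its columns is bad. The Lagrange polynomial recovers both of its coefficients, as a real and an imaginary part. Thus Lemma 1 and Theorems 1 and 3 hold for this version too.

**Extension to KCCA.** *Theorems 1 and 3 also hold for KCCA on the normalized ranks, with kernel $e^{-s(x-y)^2}$ and ridge $\gamma=m^{-m}$.* Here the statistic is the largest sample covariance of two functions subject to $\widehat{\operatorname{var}}f+\gamma\|f\|_{\mathcal H}^2\le1$ in each view, where $\mathcal H$ is the kernel's Hilbert space.

A feasible $f$ satisfies $|f^{(k)}|\le\|f\|_{\mathcal H}(\mathbb Ew_1^{2k})^{1/2}\le m^{m/2}C^k\sqrt{k!}$. On $[0,1]$ it is therefore within $m^{-\epsilon m/5}$ of its Taylor polynomial of degree $m_+$.

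Conversely, let $p$ have degree at most $m_-$, sample mean zero and sample variance one. It is bounded by $\sqrt n\le e^m$ on the grid, so its coefficients are at most $C^m$. Set
$$f(x)=e^{-sx^2}p(x)\sum_{l\le\epsilon m/4}\frac{(sx^2)^l}{l!}.$$
Then $|f-p|\le m^{-\epsilon m/5}$ on $[0,1]$. The polynomial factor has degree at most $(1-\epsilon/2)m$, and $\|e^{-sx^2}\sum c_kx^k\|_{\mathcal H}^2=\sum c_k^2k!/(2s)^k$. Hence $\gamma\|f\|_{\mathcal H}^2\le m^{-\epsilon m/5}$.

These two approximations give the conclusion of Lemma 1, and monotonicity in $\gamma$ gives regime 5. In this sense, the regularization supplied by $m$ random features is that of a ridge $m^{-m}$. In particular, Gaussian KCCA on ranks loses consistency at $\log(1/\gamma)\asymp n^{3/4}\log n$.
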